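\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Eff}{\operatorname{Eff}}
\newcommand{\W}{\mathcal W}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{\emph{#1}}\par\smallskip\noindent}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\begin{center}
{\large\bf EFFICIENT DESIGNS FOR FACTORIAL EXPERIMENTS WITH BINARY\\[3pt]
RESPONSE WHEN THE VARIANCES CAN ONLY BE RANKED}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\begin{center}{\it Abstract:}\end{center}
\noindent We study the allocation of runs in a factorial experiment with binary response when the weights (reciprocal variances) of the experimental conditions are unknown but their ranking is known. If the largest weight is at most $\theta$ times the smallest, we construct for every model an approximate design whose D-efficiency is at least $(1-1/\theta)/\log\theta$ at all weights consistent with the ranking. Without a ranking, the best guarantee valid for all models is $1/\theta$. For a $2^k$ experiment with $q$ parameters no bound on the ratio is needed: the ranking alone guarantees $(1-o(1))/\log q$ as $q\to\infty$, while the worst-case efficiency of the uniform design is $q/2^k$. Both guarantees are sharp as $k\to\infty$, for the least favorable ranking, in the model with all interactions up to any fixed order. We also find the sharp constants for partial and for inexact rankings. Over general model matrices, the constant $(1-1/\theta)/\log\theta$ is exact for Kiefer's criteria of every order $s\in[0,1]$. For every $s<0$, which includes A- and E-optimality, the best guarantee has order $\theta^{-1/2}$.

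\medskip\noindent{\it Key words and phrases:} D-optimality, full factorial design, generalized linear model, maximin efficiency, order restriction, uniform design.
\end{quotation}

\section{Introduction}

When the response in a factorial experiment is binary, some experimental conditions carry much more information than others. Under a generalized linear model the information at condition $i$ is proportional to a weight $w_i$, and a good allocation of runs depends on these weights. The weights in turn depend on the regression coefficients, the link function and any overdispersion, none of which is known before the experiment. The question of this paper is how much must be known about the weights in order to design well.

Mandal, Yang and Majumdar (2010) took up the D-optimal design problem for such experiments, and their work deals with two situations. In the first, numerical values of the weights are assumed. Locally D-optimal designs are then available analytically for the $2^2$ experiment (Tong, Volkmer and Yang (2014)) and numerically for the $2^k$ experiment (Yang, Mandal and Majumdar (2016)). In the second, only a range for the weights is known. The uniform design is then the most robust $2^2$ design (Yang, Mandal and Majumdar (2010)), and it is at least $75\%$ efficient. For the $2^k$ experiment, Mandal, Yang and Majumdar (2010) showed that its efficiency is at least $1/\theta$ when $\max w_i/\min w_i\le\theta$. This guarantee weakens quickly, since under the logit link $\theta$ can grow exponentially with the number of factors.

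Those authors point out that the weights are hard to specify, and they advise spending more runs where the variance is believed to be small. Such advice uses only a \emph{ranking} of the conditions. A ranking is available, for example, under the logit or probit link whenever the coefficients are known up to a common multiple. We determine what a ranking is worth.

Our main result is that a ranking raises the guaranteed D-efficiency from $1/\theta$ to
\begin{equation}\label{intro}
\frac{1-1/\theta}{\log\theta}
\end{equation}
in every model, and that no larger constant is possible, even for $2^k$ main-effects models. In a $2^k$ experiment with $q$ parameters, $\theta$ may be replaced asymptotically by $\min\{\theta,q\}$. With $20$ factors and main effects, for instance, one design is at least $24\%$ efficient at all weights with the given ranking, however unequal they are. The efficiency of the uniform design over the same weights falls to $0.002\%$. One formula also covers partial and inexact rankings, and it tends to $1/\theta$ as the ranking becomes uninformative. The logarithm in (\ref{intro}) depends on the criterion: for A- and E-optimality over general model matrices the best guarantee has order $\theta^{-1/2}$.

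Our measure of robustness is the maximin efficiency of M\"uller (1995) and Dette (1997). Braess and Dette (2007) bound it, for models with one unknown nonlinear parameter, by mixing locally optimal designs. Woods, Lewis, Eccleston and Russell (2006) and Li, Kang and Deng (2020) compute robust designs for generalized linear models numerically, and Wiens (2015) surveys robustness to heteroscedasticity. The class of weights considered here has one free parameter for each condition, and we know of no earlier efficiency bounds that exploit its ordering.

Some of our tools come from online algorithms. Cohen, Musco and Pachocki (2020) bound sums of sequential leverage scores by the growth of a determinant. Woodruff and Yasuda (2022) use a pseudo-determinant to do this for integer matrices, and Section 3.3 adapts their argument. Eghbali, Saunderson and Fazel (2018) study design when the candidate experiments arrive online, and they identify the role of order-reversing gradients, which reappears in Section 5. The random threshold in our upper bounds is of the kind used for one-way trading by El-Yaniv, Fiat, Karp and Turpin (2001). The exact constant (\ref{intro}) requires a further construction, in which passes through the ranking alternate with a shrinkage of the accumulated information and are then averaged.

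Section 2 fixes the notation. The designs are constructed in Section 3. In Section 4 we show that their guarantees are sharp and apply them to unknown links and effect sizes. Section 5 treats other criteria, and Section 6 contains some remarks. The proofs are in the appendix.

\section{Preliminary Setup}

Let $X$ be an $N\times q$ model matrix of rank $q$, with rows $x_1',\ldots,x_N'$. We call the $N$ experimental conditions \emph{cells}. In a $2^k$ experiment $N=2^k$, and the columns of $X$ are the $\pm1$ columns of the effects in the model. For a binary response with mean $\mu_i$ and linear predictor $\eta_i=x_i'\beta$, the weight of cell $i$ is
\[
w_i=\nu(\eta_i)=\Big(\frac{d\mu_i}{d\eta_i}\Big)^2\Big/\big(\mu_i(1-\mu_i)\big),
\]
possibly multiplied by a dispersion factor. Unless a link is named, ${\bf w}$ is an arbitrary positive vector. For ${\bf c}\in[0,\infty)^N$ write
\[
\|{\bf c}\|=\sum_i c_i,\qquad G({\bf c})=\sum_i c_ix_ix_i',\qquad M({\bf c},{\bf w})=\sum_i c_iw_ix_ix_i'.
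\]
A \emph{design} is a vector ${\bf p}\ge0$ with $\|{\bf p}\|=1$. Its D-efficiency at ${\bf w}$, and the maximin efficiency over a class $\W$ of weights, are
\[
\Eff({\bf p},{\bf w})=\left(\frac{\det M({\bf p},{\bf w})}{\max_{\tilde{\bf p}}\det M(\tilde{\bf p},{\bf w})}\right)^{1/q},\qquad
E(X,\W)=\max_{\bf p}\inf_{{\bf w}\in\W}\Eff({\bf p},{\bf w}).
\]
The last maximum is attained, because an infimum of continuous functions is upper semicontinuous.

A \emph{ranking in $m$ lists} is a partition of the cells into $m$ ordered lists, some of which may be empty. We write $i\prec j$ if $i$ comes before $j$ in the same list. For $1\le\kappa<\theta\le\infty$ let
\[
\W(\prec,\theta,\kappa)=\{{\bf w}>0:\ w_j\le\theta w_i\ \text{for all } i,j,\ \text{ and }\ w_j\le\kappa w_i\ \text{whenever } i\prec j\}.
\]
The case $m=\kappa=1$ is a \emph{complete ranking}: after relabelling, $w_1\ge\cdots\ge w_N\ge w_1/\theta$. Taking $\kappa>1$ allows each comparison to be wrong by a factor $\kappa$. Taking $m>1$ covers partial orders, since a partial order with at most $m$ pairwise incomparable cells splits into $m$ lists (Dilworth (1950)). For finite $\theta$ define
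\begin{equation}\label{gamma}
\sigma=\frac{\theta-\kappa}{\kappa m},\qquad \gamma(\theta)=\gamma(\theta,m,\kappa)=\frac1\theta\cdot\frac{\sigma}{\log(1+\sigma)} .
\end{equation}
For a complete ranking, $\gamma(\theta)$ is the constant (\ref{intro}).

For symmetric matrices, $A\le B$ means that $B-A$ is nonnegative definite. Recall that for $B\ge 0$ we have $xx'\le B$ if and only if $x$ lies in the range of $B$ and $x'B^+x\le1$, where $B^+$ is the Moore--Penrose inverse. We use the following standard bound, which goes back to Kiefer and Wolfowitz (1960).

\begin{lemma}\label{lem:kw}
If a design ${\bf p}$ satisfies $w_jx_jx_j'\le C\,M({\bf p},{\bf w})$ for all $j$, then $\Eff({\bf p},{\bf w})\ge q/C$.
\end{lemma}

\noindent Indeed, $M=M({\bf p},{\bf w})$ is then nonsingular, and $\tr\big(M^{-1}M(\tilde{\bf p},{\bf w})\big)\le C$ for every design $\tilde{\bf p}$. The lemma follows by applying the inequality of arithmetic and geometric means to the eigenvalues of this product.

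\section{D-Efficient Designs for Ranked Weights}

\subsection{Analytic solution for the $2^2$ experiment}

In the smallest case the maximin problem can be solved exactly.

\begin{theorem}\label{thm:22}
For the $2^2$ main-effects model and the class of all weights with $w_1\ge w_2\ge w_3\ge w_4>0$, the maximin D-efficiency is $144/155$. It is attained by ${\bf p}=(48,48,48,11)/155$.
\end{theorem}

\noindent The ranking thus reduces the maximum loss from the $25\%$ of the uniform design to about $7.1\%$. The proof relies on the criterion being linear in the reciprocal weights after normalization, which fails in general. The next two constructions apply to experiments of any size.

\subsection{Weights with a bounded ratio}

Let $\theta<\infty$, and let ${\bf p}^0$ be D-optimal for equal weights. In a $2^k$ experiment ${\bf p}^0$ may be taken to be uniform. Choose a number $T\ge1$ of passes.

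\begin{enumerate}
\item Put ${\bf c}^0=mq\,{\bf p}^0$ and $A_1=G({\bf c}^0)/\big(m(1+\sigma)\big)$.
\item For $t=1,\ldots,T$ do the following.
\begin{enumerate}
\item For each list, start from $B=A_t$ and visit the cells of the list in order. At cell $j$ compute $\tau=x_j'B^{-1}x_j$. Put $c_j^t=1-1/\tau$ if $\tau>1$ and $c^t_j=0$ otherwise, and replace $B$ by $B+c_j^tx_jx_j'$.
\item Put $A_{t+1}=\big(A_t+G({\bf c}^t)/m\big)/(1+\sigma)$.
\end{enumerate}
\item Put ${\bf b}={\bf c}^0+\cdots+{\bf c}^T$ and return ${\bf p}^{(T)}={\bf b}/\|{\bf b}\|$.
\end{enumerate}

A cell receives runs only if the information already in hand predicts it poorly. Step 2(b) averages the final matrices of the $m$ lists and shrinks the result. Each pass takes $O(Nq^2)$ arithmetic operations, and the weights are never used.

\begin{theorem}\label{thm:main}
Let $X$ be any model matrix, let $\prec$ be a ranking in $m$ lists, and let $1\le\kappa<\theta<\infty$. Put $\Lambda=\log(1+\sigma)$. For every ${\bf w}\in\W(\prec,\theta,\kappa)$,
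\[
\Eff({\bf p}^{(T)},{\bf w})\ \ge\ \gamma(\theta)\,\frac{T\Lambda}{T\Lambda+1+\log(2+2T\Lambda)} .
\]
Every limit point ${\bf p}$ of the designs ${\bf p}^{(T)}$ satisfies, for all these ${\bf w}$,
\[
\max_j\ w_jx_j'M({\bf p},{\bf w})^{-1}x_j\le q/\gamma(\theta)\qquad\text{and}\qquad \Eff({\bf p},{\bf w})\ge\gamma(\theta).
\]
\end{theorem}

\noindent The first of the last two inequalities says that the G-efficiency is also at least $\gamma(\theta)$. Table~\ref{tab1} gives some values. Its first three columns are the ranges of weights used as examples by Mandal, Yang and Majumdar (2010).

\begin{table}[h]\centering\small
\caption{D-efficiency that can be guaranteed in every model ($\kappa=1$)}\label{tab1}
\smallskip
\begin{tabular}{|l|c|c|c|c|}\hline
 & $0.14\le w\le0.20$ & $0.05\le w\le0.25$ & $0.05\le w\le0.65$ & $\theta=100$\\\hline
No ranking & 0.700 & 0.200 & 0.077 & 0.010\\
Two lists & 0.773 & 0.364 & 0.237 & 0.126\\
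Complete ranking & 0.841 & 0.497 & 0.360 & 0.215\\\hline
\end{tabular}
\end{table}

\subsection{Weights with an unbounded ratio}

For two-level factors the bound on the ratio can be dropped, and one pass is enough. For each list, start from $B=0$ and visit its cells in order. If $x_j$ is outside the span of the earlier rows of the list, call $j$ a \emph{pivot} and put $c_j=1$. Otherwise compute $\tau=x_j'B^+x_j$, and put $c_j=1-1/\tau$ if $\tau>1$ and $c_j=0$ if not. Then replace $B$ by $B+c_jx_jx_j'$. The design is ${\bf c}/\|{\bf c}\|$. In the \emph{integer version} of this rule the value $1-1/\tau$ is replaced by $1$; this is essentially the selection rule of Woodruff and Yasuda (2022).

Let $\alpha_q\ge1$ and $\bar\alpha_q\ge2$ be defined by
\[
\alpha_q-\log\alpha_q=1+\log\big(q/4^{1-1/q}\big),\qquad \bar\alpha_q-\log_2\bar\alpha_q=1+\log_2\big(q/4^{1-1/q}\big).
\]
As $q\to\infty$, $\alpha_q\sim\log q$ and $\bar\alpha_q\sim\log_2q$.

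\begin{theorem}\label{thm:inf}
Suppose the entries of $X$ are $\pm1$, and let $\prec$ be a ranking in $m$ lists. The one-pass design has D-efficiency at least $1/(\kappa m\alpha_q)$ at every ${\bf w}\in\W(\prec,\infty,\kappa)$. The integer version gives an unreplicated fraction with at most $mq\bar\alpha_q$ runs, whose D-efficiency is at least $1/(\kappa m\bar\alpha_q)$ at all these weights.
\end{theorem}

\section{Limits of robustness for the $2^k$ experiment}

Let $X_{k,d}$ be the model matrix of the $2^k$ experiment with the intercept and all effects involving at most $d$ factors, so that $q=\sum_{l\le d}\binom kl$. The next theorem determines the maximin efficiency under the least favorable ranking, for all $\theta$ at once.

\begin{theorem}\label{thm:sharp}
Fix integers $d,m\ge1$ and a number $\kappa\ge1$. As $k\to\infty$, uniformly in $\theta\in(\kappa,\infty]$,
\[
\min_{\prec}\,E\big(X_{k,d},\W(\prec,\theta,\kappa)\big)=(1+o(1))\,\gamma\big(\min\{\theta,q\},m,\kappa\big),
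\]
where the minimum is over all rankings in $m$ lists.
\end{theorem}

\noindent Theorems~\ref{thm:main} and \ref{thm:sharp} together give the exact value of a ranking.

\begin{corollary}\label{cor:exact}
For $1\le\kappa<\theta<\infty$, the infimum of $E\big(X,\W(\prec,\theta,\kappa)\big)$ over all model matrices and all rankings in $m$ lists equals $\gamma(\theta,m,\kappa)$. The infimum over $2^k$ main-effects models is the same.
\end{corollary}

\noindent Since $\gamma(\theta,m,\kappa)\to1/\theta$ as $m\to\infty$, without a ranking no choice of design improves on $1/\theta$ for all $k$.

For comparison, the worst-case efficiency of the uniform design under any complete ranking with $\theta=\infty$ is exactly $q/N$. It is at least $q/N$ by Lemma~\ref{lem:kw} with $C=N$. For the converse take $w_i=e^{-ti}$ and let $t\to\infty$. Among the sets of $q$ independent rows, the pivots form the unique set with the least sum of indices. This set dominates the Cauchy--Binet expansion of the determinant, so the efficiency of the uniform design relative to the saturated design on the pivots tends to $q/N$. Table~\ref{tab2} compares the two guarantees.

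\begin{table}[h]\centering\small
\caption{Worst-case D-efficiency for main effects, a complete ranking and $\theta=\infty$}\label{tab2}
\smallskip
\begin{tabular}{|l|c|c|c|c|}\hline
 & $k=5$ & $k=10$ & $k=15$ & $k=20$\\\hline
Uniform design & 0.188 & 0.011 & 0.0005 & 0.00002\\
One-pass design, at least & 0.386 & 0.298 & 0.262 & 0.241\\\hline
\end{tabular}
\end{table}

We now express these results in terms of $\beta$. Suppose that $\beta=t\beta^\circ$, where $\beta^\circ$ is known and the real number $t$ is not.

\begin{theorem}\label{thm:glm}
Consider a $2^k$ experiment with binary response, $q$ parameters and a given $\beta^\circ$.
\begin{enumerate}
\item[(i)] There is a design with D-efficiency at least $1/\alpha_q$ for all $t$, under both the logit and the probit link.
\item[(ii)] There is a design with D-efficiency at least $1/(2.24\,\alpha_q)$ for all $t$, under each of the logit, probit, log-log and complementary log-log links.
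\item[(iii)] For the main-effects model with the logit link and all sufficiently large $k$, there is a $\beta^\circ$ for which no design has D-efficiency at least $2.24/\log k$ for all $t>0$.
\end{enumerate}
If the weights are also multiplied by unknown dispersion factors whose ratios are at most $\kappa_0$, the bounds in (i) and (ii) hold for the same designs after division by $\kappa_0$.
\end{theorem}

\noindent By (iii), the logarithmic loss already occurs within a one-parameter family of logit models.

\section{General case: other optimality criteria}

Let $\phi$ be an \emph{information function} (Pukelsheim (1993)). We take this to mean a continuous, concave, nondecreasing function on the nonnegative definite matrices that is homogeneous of degree one and positive on the positive definite matrices. The $\phi$-efficiency is defined as in Section 2, with $\phi$ in place of $\det^{1/q}$. The following bound holds for every class of weights, and hence for every family of links and every parameter region.

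\begin{theorem}\label{thm:diam}
Let $\W$ be a nonempty set of positive weight vectors such that
\[
\Delta=\sup_{{\bf u},{\bf w}\in\W}\ \max_{i,j}\ \frac{u_iw_j}{u_jw_i}<\infty .
\]
For every model matrix and every information function $\phi$, some design has $\phi$-efficiency at least $\Delta^{-1/2}$ at all ${\bf w}\in\W$.
\end{theorem}

\noindent A bound $\theta$ on the ratio alone gives $\Delta\le\theta^2$, and we recover the guarantee $1/\theta$. Under a complete ranking, one of $u_i/u_j$ and $w_j/w_i$ is at most $1$. Then $\Delta\le\theta$, and the guarantee is $\theta^{-1/2}$.

Kiefer's criteria are $\phi_s(M)=(\tr M^s)^{1/s}$ for $s\le1$, $s\ne0$, together with $\phi_0=\det^{1/q}$ and $\phi_{-\infty}=\lambda_{\min}$. For $s\le0$ they vanish on singular matrices. The values $s=0,-1,-\infty$ give D-, A- and E-optimality. Let $e_s(\theta)$ be the infimum, over model matrices of all sizes, of the maximin $\phi_s$-efficiency under a complete ranking with ratio at most $\theta$.

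\begin{theorem}\label{thm:kiefer}
Let $1<\theta<\infty$. Then
\[
e_s(\theta)=\frac{1-1/\theta}{\log\theta}\quad\text{if } 0\le s\le1,\qquad\qquad
\frac1{\sqrt\theta}\le e_s(\theta)\le\frac{4}{(1+\theta^{1/4})^2}<\frac4{\sqrt\theta}\quad\text{if } -\infty\le s<0 .
\]
\end{theorem}

\noindent D-optimality is therefore the boundary case. The loss is logarithmic in $\theta$ at $s=0$ and polynomial for every $s<0$.

\section{Discussion}

For D-optimality, the order of the variances contains much of what is needed to choose a design. It changes the worst-case factor by which the sample size must be increased from $\theta$ to about $\log\theta$. In a $2^k$ experiment with unrestricted ratios, it replaces the factor $2^k/q$ of the uniform design by at most about $\log q$.

The results can also be combined with assumed values $w_i^\circ$. Replacing $x_i$ by $\sqrt{w_i^\circ}\,x_i$ in Theorem~\ref{thm:main}, we obtain the guarantee $\gamma(\theta)$ when the errors $w_i/w_i^\circ$ can be ranked and their ratios are at most $\theta$. An example is overdispersion that is a function of the number of factors at the high level, increasing but otherwise unknown.

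The results have three limitations. First, the designs of Sections 3.2 and 3.3 are not claimed to be maximin for each particular ranking, and for a given ranking a higher efficiency may be possible. Second, the gain is small when $m$ is large. Knowing only the signs of the effects, for instance, leaves exponentially many cells incomparable. Third, the model matrices that give the upper bound for $s<0$ in Theorem~\ref{thm:kiefer} are not factorial. The best guarantee for A-optimality within $2^k$ experiments remains open.

\appendix
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\bigskip
\begin{center}{\large\bf Appendix}\end{center}

\pf{1. Proof of Theorem~\ref{thm:22}}
Put $v_i=1/w_i$. By the Cauchy--Binet formula, $\det M({\bf p},{\bf w})=16w_1w_2w_3w_4L({\bf p},{\bf v})$, where
\[
L({\bf p},{\bf v})=v_1p_2p_3p_4+v_2p_1p_3p_4+v_3p_1p_2p_4+v_4p_1p_2p_3 .
\]
Let $L^*({\bf v})=\max_{\bf p}L({\bf p},{\bf v})$. By continuity, ${\bf p}$ has efficiency at least $e$ on the class if and only if $L({\bf p},{\bf v})\ge e^3L^*({\bf v})$ on the cone $0\le v_1\le\cdots\le v_4$. Now $L$ is linear in ${\bf v}$, while $L^*$ is subadditive and homogeneous. So it is enough to check the generators
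\[
(0,0,0,1),\quad(0,0,1,1),\quad(0,1,1,1),\quad(1,1,1,1).
\]
By the inequalities between elementary symmetric means, $L^*$ equals $1/27$, $1/27$, $4/81$ and $1/16$ at these points. For the stated design the four ratios $L/L^*$ are $48^2/155^3$ times $1296$, $1593$, $1417.5$ and $1296$. The least of them is $(144/155)^3$.

Conversely, suppose ${\bf p}$ has efficiency at least $e$ on the class, and put $a=(p_1+p_2+p_3)/3$. Then $p_1p_2p_3\le a^3$ and $p_1p_2+p_1p_3+p_2p_3\le3a^2$. The first and last generators give
\[
e^3\le\min\{27a^3,\ 16a^2(3-8a)\}.
\]
The first function increases, the second decreases for $a\ge1/4$, and they agree at $a=48/155>1/4$. Hence $e\le144/155$. \done

\pf{2. Proof of Theorem~\ref{thm:main}}
All the matrices $A_t$ with $t\ge1$ are positive definite. Write $G_j({\bf c})$ for the sum of $c_ix_ix_i'$ over $i=j$ and all $i\prec j$.

\smallskip\noindent{\bf (1)} Consider the visit to cell $j$ in pass $t$, and put $c=c^t_j$. If $\tau>1$, then $1+c\tau=\tau$. The new value of $x_j'B^{-1}x_j$ is therefore $\tau/(1+c\tau)=1$, and $\det B$ is multiplied by $\tau=1/(1-c)\ge e^c$. If $\tau\le1$, nothing changes. In both cases $\log\det B$ increases by at least $c_j^t$, and
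\begin{equation}\label{cover}
x_jx_j'\le A_t+G_j({\bf c}^t).
\end{equation}

\smallskip\noindent{\bf (2)} With $A_0=0$, the relation $(1+\sigma)A_{t+1}=A_t+G({\bf c}^t)/m$ holds for $t=0,\ldots,T$. Summing it gives
\begin{equation}\label{tele}
\sigma\sum_{t=1}^TA_t+(1+\sigma)A_{T+1}=G({\bf b})/m .
\end{equation}
Let ${\bf w}\in\W(\prec,\theta,\kappa)$ and fix $j$. We have $w_i/w_j\ge1/\kappa$ if $i=j$ or $i\prec j$, and $w_i/w_j\ge1/\theta$ for all other $i$. Since $\theta/\kappa-1=m\sigma$, it follows that
\begin{equation}\label{dom}
\frac{M({\bf b},{\bf w})}{w_j}\ \ge\ \frac{G({\bf b})+m\sigma\,G_j({\bf b})}{\theta}\ \ge\ \frac{m\sigma}{\theta}\sum_{t=1}^T\big(A_t+G_j({\bf c}^t)\big).
\end{equation}
The second inequality uses (\ref{tele}). Put $y=\|{\bf b}\|/(mq)$. Combining (\ref{cover}) and (\ref{dom}),
\begin{equation}\label{cert}
w_jx_jx_j'\le\frac{q\theta y}{\sigma T}\,M({\bf p}^{(T)},{\bf w}).
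\end{equation}

\smallskip\noindent{\bf (3)} It remains to bound $y$. The matrix $(1+\sigma)A_{t+1}$ is the average of the final matrices $B$ of the $m$ lists in pass $t$. By step (1) and the concavity of $\log\det$,
\[
q\Lambda+\log\det A_{t+1}\ge\log\det A_t+\|{\bf c}^t\|/m,\qquad t=1,\ldots,T .
\]
Summing over $t$ gives $q(y-1)\le qT\Lambda+\log(\det A_{T+1}/\det A_1)$. By (\ref{tele}) and the optimality of ${\bf p}^0$,
\[
\frac{\det A_{T+1}}{\det A_1}\le\frac{\det G({\bf b})}{\det G({\bf c}^0)}\le y^q .
\]
Hence $y\le1+T\Lambda+\log y$. As $\log y\le y/2$, we get first $y\le2+2T\Lambda$ and then
\[
y\le T\Lambda+1+\log(2+2T\Lambda).
\]
The first assertion now follows from (\ref{cert}), Lemma~\ref{lem:kw} and $\gamma(\theta)=\sigma/(\theta\Lambda)$. Letting $T\to\infty$ along a subsequence in (\ref{cert}) gives $w_jx_jx_j'\le(q/\gamma(\theta))M({\bf p},{\bf w})$ for every limit point ${\bf p}$. This proves the rest. \done

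\pf{3. Proof of Theorem~\ref{thm:inf}}
First let $m=1$. At each stage the range of $B$ is the span of the rows visited so far. As in step (1) of the previous proof, $x_jx_j'\le G_j({\bf c})$ for every $j$; for a pivot this is immediate.

Following Woodruff and Yasuda (2022), we track the product of the nonzero eigenvalues of $B$, starting from the empty product $1$. At a pivot, a Schur complement shows that this product is multiplied by the squared distance of $x_j$ from the span of the earlier rows. At any other cell it is multiplied by $1+c_j\tau\ge e^{c_j}$. There are $q$ pivots, and the product of their squared distances is $(\det X_0)^2$, where $X_0$ consists of the pivot rows. The determinant of a $\pm1$ matrix of order $q$ is a multiple of $2^{q-1}$. Every diagonal entry of $G({\bf c})$ equals $\|{\bf c}\|$. Hadamard's inequality therefore gives
\begin{equation}\label{had}
4^{q-1}e^{\|{\bf c}\|-q}\le\det G({\bf c})\le\|{\bf c}\|^q .
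\end{equation}
With $y=\|{\bf c}\|/q\ge1$, this reads $y-\log y\le\alpha_q-\log\alpha_q$. Hence $\|{\bf c}\|\le q\alpha_q$.

For general $m$, append all remaining cells to the end of a given list. This does not change the coefficients of the cells of that list, so their sum is at most $q\alpha_q$. Thus $\|{\bf c}\|\le mq\alpha_q$. For ${\bf w}\in\W(\prec,\infty,\kappa)$ we have $w_jx_jx_j'\le w_jG_j({\bf c})\le\kappa M({\bf c},{\bf w})$. Lemma~\ref{lem:kw} applies with $C=\kappa\|{\bf c}\|$.

In the integer version, $x_jx_j'\le G_j({\bf c})$ still holds. Each selected cell that is not a pivot multiplies the product of eigenvalues by $1+\tau>2$. So (\ref{had}) holds with $2$ in place of $e$, and the same argument gives $\|{\bf c}\|\le mq\bar\alpha_q$. \done

\pf{4. Proof of Theorem~\ref{thm:sharp}}
Let $z_1,\ldots,z_k\in\{-1,1\}$ be the factor levels, and let $h_i$ be the number of factors at level $-1$ in cell $i$. Define the nondecreasing function
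\[
a(u)=\big(4u(1-u)\big)^d\ \text{ for } 0\le u\le\tfrac12,\qquad a(u)=1\ \text{ for } \tfrac12<u\le1 .
\]
The following two lemmas show that, for large $k$, the model $X_{k,d}$ behaves like a one-parameter model in which cell $i$ has information $w_i\,a(h_i/k)$.

\begin{lemma}\label{lem:up}
Uniformly in ${\bf p}$ and ${\bf w}$, as $k\to\infty$,
\[
\det M({\bf p},{\bf w})^{1/q}\le(1+o(1))\sum_ip_iw_i\big(a(h_i/k)+k^{-d}\big).
\]
\end{lemma}

\noindent{\it Proof.} For $2d$ distinct factors $i_1,j_1,\ldots,i_d,j_d$, let $g\in\mathbb R^q$ be the coefficient vector of the polynomial $\prod_{l=1}^d\big((z_{i_l}-z_{j_l})/\sqrt2\big)$. It is a unit vector. The span $V$ of these vectors is the Specht module of shape $(k-d,d)$. It is irreducible under permutations of the factors and has dimension $q_0=\binom kd-\binom k{d-1}$ (James (1978)). Let $\Pi$ be the orthogonal projection onto $V$.

The average of $gg'$ over all choices of factors has range $V$ and trace $1$, and it commutes with the permutations. By irreducibility it equals $\Pi/q_0$. Also $(g'x_i)^2$ equals $2^d$ if the two factors of every pair have different levels in cell $i$, and $0$ otherwise. With $(n)_r=n(n-1)\cdots(n-r+1)$, it follows that
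\[
x_i'\Pi x_i=q_0\,\frac{4^d(h_i)_d(k-h_i)_d}{(k)_{2d}}\le q\,\frac{k^{2d}}{(k)_{2d}}\,a(h_i/k).
\]
Put $H=\Pi+k^{-d}I$. Since $(q-q_0)/q=O(1/k)$, we have $(\det H)^{1/q}\ge k^{-d(q-q_0)/q}=1-o(1)$. The lemma follows from $(\det H\det M)^{1/q}\le\tr(HM)/q$ and $x_i'x_i=q$. \done

\begin{lemma}\label{lem:low}
Fix $\epsilon,\delta\in(0,1)$ and an integer $Q\ge1$. For every $u\in[k^{\epsilon-1}/8,\,1/2]$ and every residue $\rho$ modulo $Q$, there is a design ${\bf p}$ supported on
\[
F=\{i:\ h_i\le(1+\delta)uk,\ \ h_i\equiv\rho \ ({\rm mod}\ Q)\}
\]
such that $\det G({\bf p})^{1/q}\ge(1-o(1))\,a(u)$ as $k\to\infty$, uniformly in $u$ and $\rho$.
\end{lemma}

\noindent{\it Proof.} Let $\pi$ be the distribution under which the factors are independent and each equals $-1$ with probability $u$. The functions
\[
f_S=\prod_{l\in S}\frac{z_l-(1-2u)}{\sqrt{4u(1-u)}},\qquad |S|\le d,
\]
are orthonormal under $\pi$, and $|f_S|\le k^d$ for large $k$. They arise from the columns of $X_{k,d}$ by a triangular transformation. If $\Gamma({\bf p})$ is their Gram matrix under a design ${\bf p}$, then
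\[
\det G({\bf p})=\det\Gamma({\bf p})\prod_{|S|\le d}\big(4u(1-u)\big)^{|S|}\ge a(u)^q\det\Gamma({\bf p}).
\]
Below, $c>0$ denotes constants that depend only on $d$, $\delta$ and $Q$. For a $Q$th root of unity $\zeta$ we have $|1-u+u\zeta|^2=1-2u(1-u)(1-{\rm Re}\,\zeta)$. By Fourier inversion, given the levels of any $2d$ or fewer factors, the event $h\equiv\rho$ has probability $1/Q+O(e^{-cuk})$. By Chernoff's bound, $\pi(h>(1+\delta)uk)\le e^{-\delta^2uk/3}$. Since $uk\ge k^\epsilon/8$,
\[
\mathbb E_\pi\big[f_Sf_{S'}1_F\big]=Q^{-1}1_{\{S=S'\}}+O\big(k^{2d}e^{-ck^\epsilon}\big).
\]
The case $S=S'=\emptyset$ gives $\pi(F)$. Let ${\bf p}$ be $\pi$ conditioned on $F$. As $q$ is polynomial in $k$, the matrix $\Gamma({\bf p})-I$ has operator norm $o(1)$. \done

\medskip\noindent{\bf (1)} By (\ref{gamma}),
\begin{equation}\label{asy}
\gamma(\theta)\sim1/(\kappa m\log\theta)\qquad\text{as }\theta\to\infty .
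\end{equation}
The lower bound in the theorem follows from Theorem~\ref{thm:main} when $\theta\le q$, and from Theorem~\ref{thm:inf} and (\ref{asy}) when $\theta>q$.

\smallskip\noindent{\bf (2)} For the upper bound, put cell $i$ in list $h_i$ modulo $m$, and order each list by increasing $h_i$, breaking ties arbitrarily. Fix $\epsilon,\delta\in(0,1)$ and a multiple $Q$ of $m$. Assume first that $\theta\le k^{d(1-\epsilon)}$. All terms $o(1)$ below are uniform in such $\theta$.

For $\lambda\in[1/(1+\sigma),1]$ let $u_\lambda\in(0,1/2]$ solve $a(u_\lambda)=\lambda$. Since $1+\sigma\le\theta$, we have $4u_\lambda\ge\lambda^{1/d}\ge k^{\epsilon-1}$. For a residue $\rho$ modulo $Q$ define
\[
w_i=\begin{cases}
\theta & \text{if } h_i\le u_\lambda k \text{ and } h_i\equiv\rho\ ({\rm mod}\ Q),\\
\theta/\kappa & \text{if } h_i\le u_\lambda k,\ h_i\equiv\rho\ ({\rm mod}\ m) \text{ and } h_i\not\equiv\rho\ ({\rm mod}\ Q),\\
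1&\text{otherwise.}
\end{cases}
\]
All these weights lie in $[1,\theta]$. If $i\prec j$ and $w_j>1$, then $w_i\ge\theta/\kappa$. Hence ${\bf w}\in\W(\prec,\theta,\kappa)$. Apply Lemma~\ref{lem:low} with $u=u_\lambda/(1+\delta)$. As $a(u)\ge(1+\delta)^{-d}\lambda$, the optimal value of $\det M^{1/q}$ at ${\bf w}$ is at least $(1-o(1))(1+\delta)^{-d}\theta\lambda$. Let ${\bf p}$ be a maximin design and $E$ its maximin efficiency. By Lemma~\ref{lem:up}, with $a_i=a(h_i/k)$,
\begin{equation}\label{each}
E\,(1+\delta)^{-d}\,\theta\lambda\le(1+o(1))\Big(\sum_ip_ia_iw_i+\theta k^{-d}\Big).
\end{equation}

\smallskip\noindent{\bf (3)} Let $\lambda$ be random with density $1/(\sigma\lambda^2)$ on $[1/(1+\sigma),1]$, and let $\rho$ be uniform and independent of $\lambda$. Then
\[
\theta\,\mathbb E\lambda=\theta\log(1+\sigma)/\sigma=1/\gamma(\theta).
\]
Put $P_i=\Pr(\lambda\ge a_i)$. If $a_i>0$, then $\sigma P_i\le1/a_i-1$. So in all cases $a_i(1+\sigma P_i)\le1$, and since $P_i\le1$ also $a_iP_i(1+\sigma)\le1$. The event $h_i\le u_\lambda k$ implies $\lambda\ge a_i$, and $(\theta/\kappa-1)/m=\sigma$. Therefore
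\[
a_i\,\mathbb Ew_i\le a_i\Big(1+\sigma P_i+\frac{\theta P_i}Q\Big)\le1+\frac{\theta}{Q(1+\sigma)}\le1+\frac{\kappa m}Q ,
\]
where the last step uses $\theta=\kappa(1+m\sigma)$. Taking expectations in (\ref{each}) and using $\theta k^{-d}\to0$, we obtain
\begin{equation}\label{ub}
E\le(1+o(1))(1+\delta)^d(1+\kappa m/Q)\,\gamma(\theta).
\end{equation}
For large $k$ we have $k^{d(1-\epsilon)}<q$, so here $\theta=\min\{\theta,q\}$.

\smallskip\noindent{\bf (4)} If $\theta>k^{d(1-\epsilon)}$, the class of weights only becomes larger. So (\ref{ub}) holds with $\gamma(k^{d(1-\epsilon)})$ on the right. By (\ref{asy}) and $\log q\sim d\log k$,
\[
\gamma(k^{d(1-\epsilon)})\le(1+o(1))(1-\epsilon)^{-1}\gamma(\min\{\theta,q\}).
\]
Since $\epsilon$, $\delta$ and $1/Q$ may be taken arbitrarily small, the theorem follows. \done

\pf{5. Proof of Theorem~\ref{thm:glm}}
{\bf (1)} For the logit link, $\nu(\eta)=e^\eta/(1+e^\eta)^2$ is even and decreases in $|\eta|$. The same is true for the probit link. There $(\log\nu)'(\eta)=r(\eta)-r(-\eta)-2\eta$, where $r$ is the standard normal hazard rate, and $r'<1$ (Sampford (1953)). Ranking the cells by increasing $|x_i'\beta^\circ|$ thus gives a complete ranking for every $t$. Theorem~\ref{thm:inf} gives (i).

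\smallskip\noindent{\bf (2)} For the complementary log-log link, $\nu(\eta)=y^2/(e^y-1)$ with $y=e^\eta$. The log-log link gives the reflection of this function. The reciprocal $1/\nu=\sum_{n\ge1}e^{(n-2)\eta}/n!$ is convex, so $\nu$ is unimodal. Moreover $\max\nu<0.65$ and $\nu(0)=1/(e-1)$, so $\max\nu<1.12\,\nu(0)$. If $\eta$ lies between $0$ and $\tilde\eta$, then for all four links
\[
\nu(\eta)\ge\min\{\nu(0),\nu(\tilde\eta)\}\ge\nu(\tilde\eta)/1.12 .
\]
Form two lists according to whether $x_i'\beta^\circ\ge0$, and order each by increasing $|x_i'\beta^\circ|$. Theorem~\ref{thm:inf} with $m=2$ and $\kappa=1.12$ gives (ii). Dispersion factors multiply $\kappa$ by at most $\kappa_0$, and the one-pass design does not depend on $\kappa$.

\smallskip\noindent{\bf (3)} Choose $\beta^\circ=(k,-1,\ldots,-1)'/2$, so that $\eta_i=th_i$. Fix $\epsilon\in(0,1/2)$ and $\delta\in(0,1)$, and let $k^{\epsilon-1}\le t\le k^{-\epsilon}$. Apply Lemma~\ref{lem:low} with $d=Q=1$ and $u=1.5/((1+\delta)tk)$, which tends to $0$ uniformly. Every cell of $F$ has weight at least $\nu(1.5)$. The optimal value of $\det M^{1/q}$ is therefore at least $(1-o(1))\,6\nu(1.5)/((1+\delta)tk)$. If ${\bf p}$ has efficiency at least $E$ for all $t>0$, then Lemma~\ref{lem:up} and $a(h/k)\le4h/k$ give
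\[
\frac{6\nu(1.5)E}{(1+\delta)t}\le(1+o(1))\sum_ip_i(4h_i+1)\,\nu(th_i).
\]
Integrate over the stated range of $t$. Since $\int_0^\infty4h\,\nu(th)\,dt\le2$ for $h\ge0$, and $\nu\le1$,
\[
6\nu(1.5)E\,(1-2\epsilon)\log k\le(1+\delta)(2+o(1)).
\]
Finally $1/(3\nu(1.5))<2.235$, and (iii) follows on taking $\epsilon$ and $\delta$ small. \done

\pf{6. Proof of Theorem~\ref{thm:diam}}
For each ${\bf w}$, the designs with $\phi$-efficiency at least $\Delta^{-1/2}$ form a compact set. So we may assume that $\W$ is finite. Let ${\bf p}_{\bf u}$ be $\phi$-optimal at ${\bf u}$, with optimal value $\Phi({\bf u})>0$. Put
\[
r({\bf u},{\bf w})=\max_i\frac{u_i}{w_i},\qquad R({\bf u},{\bf w})=\log\frac{r({\bf u},{\bf w})\,\Phi({\bf w})}{\Phi({\bf u})}.
\]
Since $M({\bf p}_{\bf u},{\bf w})\ge M({\bf p}_{\bf u},{\bf u})/r({\bf u},{\bf w})$, the efficiency of ${\bf p}_{\bf u}$ at ${\bf w}$ is at least $e^{-R({\bf u},{\bf w})}$. Also
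\[
R({\bf u},{\bf w})+R({\bf w},{\bf u})\le\log\Delta .
\]
Consider the zero-sum game in which the player who chooses ${\bf u}$ pays $R({\bf u},{\bf w})$. By copying any mixed strategy of the opponent, this player pays at most $\frac12\log\Delta$ on average. By the minimax theorem there is a distribution $\xi$ on $\W$ with $\sum_{\bf u}\xi({\bf u})R({\bf u},{\bf w})\le\frac12\log\Delta$ for every ${\bf w}$. By the concavity of $\phi$ and Jensen's inequality, the design $\sum_{\bf u}\xi({\bf u}){\bf p}_{\bf u}$ has efficiency at least
\[
\sum_{\bf u}\xi({\bf u})e^{-R({\bf u},{\bf w})}\ge\Delta^{-1/2}
\]
at every ${\bf w}\in\W$. \done

\pf{7. Proof of Theorem~\ref{thm:kiefer}}
Here $m=\kappa=1$ and $\sigma=\theta-1$. The case $s=0$ is Corollary~\ref{cor:exact}.

\smallskip\noindent{\bf (1)} Let $0<s\le1$. For positive definite $B$ define
\[
\psi_j(B)=\frac{d}{dc}\log\phi_s(B+cx_jx_j')\Big|_{c=0}=\frac{x_j'B^{s-1}x_j}{\tr B^s}.
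\]
The map $B\mapsto B^{s-1}$ is operator convex and operator nonincreasing, and $\tr B^s$ is concave and nondecreasing (Bhatia (1997), Chapter V). Hence $\psi_j$ is nonincreasing, and the set $\{B>0:\psi_j(B)\le1\}$ is convex. Also $\psi_j$ is homogeneous of degree $-1$.

Run the construction of Section 3.2 with two changes. Let ${\bf c}^0$ be the average of the uniform design and a design that is $\phi_s$-optimal for equal weights. At cell $j$, let $c_j^t$ be the least $c\ge0$ with $\psi_j(B+cx_jx_j')\le1$. Below this value, $\log\phi_s(B+cx_jx_j')$ has derivative greater than $1$. Since this function is $O(\log c)$ as $c\to\infty$, the value $c_j^t$ exists. Moreover the visit increases $\log\phi_s(B)$ by at least $c_j^t$. Relations (\ref{tele}) and (\ref{dom}) still hold. Summing the increases and using (\ref{tele}),
\[
\|{\bf b}\|-1\le T\log\theta+\log\frac{\phi_s(G({\bf b}))}{\phi_s(G({\bf c}^0))}\le T\log\theta+\log(2\|{\bf b}\|).
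\]
Thus $\|{\bf b}\|\le(1+o(1))\,T\log\theta$ as $T\to\infty$.

Each matrix $A_t+G_j({\bf c}^t)$ satisfies $\psi_j\le1$, and so does their average. Let $M=M({\bf p}^{(T)},{\bf w})$. By (\ref{dom}), monotonicity and homogeneity,
\[
w_j\psi_j(M)\le C_T:=\frac{\theta\|{\bf b}\|}{(\theta-1)T}\qquad\text{for all } j .
\]
Since $\phi_s$ is concave and homogeneous, every design $\tilde{\bf p}$ satisfies
\[
\phi_s\big(M(\tilde{\bf p},{\bf w})\big)\le\phi_s(M)\sum_j\tilde p_jw_j\psi_j(M)\le C_T\,\phi_s(M).
\]
Letting $T\to\infty$ gives $e_s(\theta)\ge(1-1/\theta)/\log\theta$.

\smallskip\noindent{\bf (2)} For the reverse inequality take $q=1$ and $x_i^2=i/N$, so that all the criteria coincide. Let $\lambda$ have density $1/(\sigma\lambda^2)$ on $[1/\theta,1]$. Put $w_i=\theta$ if $i/N\le\lambda$, and $w_i=1$ otherwise. The optimal information is at least $\theta(\lambda-1/N)$. As in step (3) of the proof of Theorem~\ref{thm:sharp},
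\[
x_i^2\,\mathbb Ew_i=x_i^2\big(1+\sigma\Pr(\lambda\ge x_i^2)\big)\le1 .
\]
So the maximin efficiency $E$ satisfies $E\theta(\mathbb E\lambda-1/N)\le1$. Letting $N\to\infty$ gives $e_s(\theta)\le(1-1/\theta)/\log\theta$.

\smallskip\noindent{\bf (3)} Let $s<0$. The lower bound follows from Theorem~\ref{thm:diam}. For the upper bound let ${\bf e}_0,\ldots,{\bf e}_n$ be the standard basis of $\mathbb R^{n+1}$, and let $K>0$. Take the $2n$ rows
\[
U_l=K{\bf e}_l-{\bf e}_0,\qquad V_l=K\theta^{1/4}{\bf e}_l,\qquad l=1,\ldots,n,
\]
ranked as $U_1,\ldots,U_n,V_n,\ldots,V_1$. For $1\le r\le n$, let ${\bf w}^r$ give weight $\theta$ to $U_1,\ldots,U_r$, weight $1$ to $V_{r-1},\ldots,V_1$, and weight $\sqrt\theta$ to the rows in between. These weights respect the ranking.

Suppose a design puts mass $p_l$ on $U_l$ and $\bar p_l$ on $V_l$, and that $M=M({\bf p},{\bf w}^r)$ is nonsingular. Put $y_l=p_l\,w^r(U_l)$ and $\bar y_l=\sqrt\theta\,\bar p_l\,w^r(V_l)$. A Schur complement gives
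\[
J:=\frac1{{\bf e}_0'M^{-1}{\bf e}_0}=\sum_{l=1}^n\frac{y_l\bar y_l}{y_l+\bar y_l},
\]
which does not depend on $K$. The pair $\big(w^r(U_l),\sqrt\theta\,w^r(V_l)\big)$ equals $(\theta,\theta)$ for $l=r$. It equals $(\theta,\sqrt\theta)$ or $(\sqrt\theta,\theta)$ for $l\ne r$. By the Cauchy--Schwarz inequality, the $l$th term of $J$ is at most $(p_l+\bar p_l)\theta/4$ for $l=r$, and at most $(p_l+\bar p_l)\theta/(1+\theta^{1/4})^2$ for $l\neq r$. Every design has an index $r$ with $p_r+\bar p_r\le1/n$. For that $r$,
\[
\phi_s(M)\le\lambda_{\min}(M)\le J\le\frac\theta{4n}+\frac\theta{(1+\theta^{1/4})^2}.
\]
If $M$ is singular, then $\phi_s(M)=0$ and the final bound is trivial.

On the other hand, fix $\delta\in(0,1)$. For each $r$ take a design with full support and mass at least $(1-\delta)/2$ on each of $U_r$ and $V_r$. At ${\bf w}^r$ it has $J\ge(1-\delta)\theta/4$. As $K\to\infty$ its inverse information matrix tends to $J^{-1}{\bf e}_0{\bf e}_0'$, so its $\phi_s$-value tends to $J$. There are finitely many $r$. Letting $K\to\infty$, then $\delta\to0$ and $n\to\infty$, we obtain $e_s(\theta)\le4/(1+\theta^{1/4})^2$. \done

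\bigskip\noindent{\large\bf References}
\begin{description}\small

\item Bhatia, R. (1997). {\em Matrix Analysis}. Springer, New York.

\item Braess, D. and Dette, H. (2007). On the number of support points of maximin and Bayesian optimal designs. {\em Annals of Statistics}, {\bf 35}, 772--792.

\item Cohen, M. B., Musco, C. and Pachocki, J. (2020). Online row sampling. {\em Theory of Computing}, {\bf 16}, article 15.

\item Dette, H. (1997). Designing experiments with respect to `standardized' optimality criteria. {\em Journal of the Royal Statistical Society, Series B}, {\bf 59}, 97--110.

\item Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets. {\em Annals of Mathematics}, {\bf 51}, 161--166.

\item Eghbali, R., Saunderson, J. and Fazel, M. (2018). Competitive online algorithms for resource allocation over the positive semidefinite cone. arXiv:1802.01312.

\item El-Yaniv, R., Fiat, A., Karp, R. M. and Turpin, G. (2001). Optimal search and one-way trading online algorithms. {\em Algorithmica}, {\bf 30}, 101--139.

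\item James, G. D. (1978). {\em The Representation Theory of the Symmetric Groups}. Lecture Notes in Mathematics 682, Springer, Berlin.

\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. {\em Canadian Journal of Mathematics}, {\bf 12}, 363--366.

\item Li, Y., Kang, L. and Deng, X. (2020). A maximin $\Phi_p$-efficient design for multivariate GLM. arXiv:2008.06475.

\item Mandal, A., Yang, J. and Majumdar, D. (2010). Optimal designs for two-level factorial experiments with binary response. arXiv:1003.1557. Revised version in {\em Statistica Sinica}, {\bf 22} (2012).

\item M\"uller, C. H. (1995). Maximin efficient designs for estimating nonlinear aspects in linear models. {\em Journal of Statistical Planning and Inference}, {\bf 44}, 117--132.

\item Pukelsheim, F. (1993). {\em Optimal Design of Experiments}. Wiley, New York.

\item Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. {\em Annals of Mathematical Statistics}, {\bf 24}, 130--132.

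\item Tong, L., Volkmer, H. W. and Yang, J. (2014). Analytic solutions for D-optimal factorial designs under generalized linear models. {\em Electronic Journal of Statistics}, {\bf 8}, 1322--1344.

\item Wiens, D. P. (2015). Robustness of design. In {\em Handbook of Design and Analysis of Experiments}, Chapter 20. Chapman and Hall/CRC, Boca Raton.

\item Woodruff, D. P. and Yasuda, T. (2022). High-dimensional geometric streaming in polynomial space. arXiv:2204.03790.

\item Woods, D. C., Lewis, S. M., Eccleston, J. A. and Russell, K. G. (2006). Designs for generalized linear models with several variables and model uncertainty. {\em Technometrics}, {\bf 48}, 284--292.

\item Yang, J., Mandal, A. and Majumdar, D. (2010). Robustness of optimal designs for $2^2$ experiments with binary response. arXiv:1005.1982.

\item Yang, J., Mandal, A. and Majumdar, D. (2016). Optimal designs for $2^k$ factorial experiments with binary response. {\em Statistica Sinica}, {\bf 26}, 385--411.

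\end{description}

\end{document}
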